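# Learning automata smaller than the minimal DFA

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regular language with $n$ residual languages may have far fewer prime ones, and its canonical Residual Finite State Automaton (RFSA) is then much smaller than its minimal DFA. We ask whether a polynomial time learner can obtain such a saving from data polynomial in $n$. The algorithm DeLeTe2 of Denis, Lemay and Terlutte was stated to do so. We give a five-word counterexample, and we prove that the characteristic samples of DeLeTe2 have worst-case size $2^{(1+o(1))n}$. We then consider arbitrary learners. We show that a polynomial-size normal form of regular languages is identifiable from polynomial time and data exactly when it is computable in the symmetric alternation class $\mathrm S_2^p$. Thus minimal unambiguous automata are identifiable, whereas canonical RFSAs are identifiable if and only if $\mathrm{PSPACE}=\mathrm S_2^p$. The same equivalence holds for learners which may output any NFA, and which are only asked to save one state on languages whose canonical RFSA has at most $n^{\eta}$ states, for a fixed $0<\eta<1$.

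*Keywords:* Grammatical inference; Residual finite state automata; Characteristic samples; Symmetric alternation

## 1. Introduction

This paper deals with the size of the automata that grammatical inference can deliver. The minimal Deterministic Finite Automaton (DFA) of a regular language can be identified from polynomial time and data [9,17], but nondeterministic automata (NFAs) can be exponentially smaller. Denis, Lemay and Terlutte introduced Residual Finite State Automata (RFSAs) as a nondeterministic representation suited to learning [6,7]. Each regular language has a canonical RFSA, which keeps only the *prime* residual languages, those which are not unions of smaller ones.

They proved in [8] that samples polynomial in the size of the canonical RFSA do not carry enough information to determine the language. They therefore measured samples against the minimal DFA, and designed the algorithm DeLeTe2, whose target $A_{u_p}$ lies between the two canonical automata. Their main theorem states that DeLeTe2 finds $A_{u_p}$ from every sample which is *complete for inclusion relations*. Such samples can be chosen of polynomial size. Their experiments also brought out two kinds of languages, according to whether the canonical RFSA is about as large as the minimal DFA or much smaller.

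This choice of measure raises a question which seems to have been left aside. A sample polynomial in the size of the DFA can determine the language, so no information is missing. *Can a polynomial time learner use such a sample to find out which states are unnecessary?*

Earlier work does not settle it. The algorithm NL\* [2] learns the canonical RFSA from queries, but its cost depends on the length of the counterexamples. Kasprzik [14] discusses exponential costs that may be hidden in learners of residual automata. Minimizing the NFA of a language given by a DFA is PSPACE-complete [13], as is testing primality [7], and approximating the minimal NFA within polynomial factors is NP-hard [5,11]. These hardness results concern algorithms which receive no help, whereas a learner is given well-chosen examples. We will see that such examples make some NP-hard minimization problems solvable.

We show in Section 3 that the main theorem of [8] does not hold as stated. We correct it, and we prove that DeLeTe2 needs samples of size $2^{(1+o(1))n}$ in the worst case, already over two letters. Section 4 prepares the study of other learners: it is PSPACE-hard to distinguish languages for which no NFA saves a single state from languages for which $A_{u_p}$ has at most $n^\eta$ states. In Section 5 we characterize what can be identified from polynomial time and data, and we answer the question. A learner which always saves a state on languages of the second kind exists if and only if $\mathrm{PSPACE}=\mathrm S_2^p$. This equality would collapse the polynomial hierarchy.

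## 2. Preliminaries

### 2.1. Languages and automata

We fix an alphabet $\Sigma$ containing two letters $a$ and $b$. Words are ordered length-lexicographically and $\varepsilon$ is the empty word. Target languages are regular and nonempty. An NFA may have several initial states, a DFA may be partial, and the size of an automaton is its number of states. The *language of a state* is the set of words accepted from it.

**Proposition 1** (Birget [1]). *Let $(u_i,w_i)$, $1\le i\le m$, be pairs of words such that $u_iw_i\in L$ for all $i$, and such that $u_iw_j\notin L$ or $u_jw_i\notin L$ whenever $i\ne j$. Then every NFA for $L$ has at least $m$ states.*

### 2.2. Residual languages and saturated automata

A *residual* of $L$ is a nonempty language of the form $u^{-1}L=\{w\mid uw\in L\}$. Their number $n(L)$ is the size of the trimmed minimal DFA. A *witness* of a residual $R$ is a word of $R$ which belongs to no residual strictly included in $R$. A residual is *prime* if it has a witness. Every residual is a union of primes.

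For a set $\mathcal P$ of residuals, let $A[\mathcal P]$ be the following NFA with set of states $\mathcal P$. A state $R$ is initial if $R\subseteq L$ and final if $\varepsilon\in R$. There is a transition $R\xrightarrow{\sigma}R'$ if $R'\subseteq\sigma^{-1}R$.

The language of the state $R$ is included in $R$, and every state reached by $u$ is included in $u^{-1}L$. So $A[\mathcal P]$ recognizes a subset of $L$. It recognizes $L$ when $\mathcal P$ contains all the primes, and it is the *canonical RFSA* when $\mathcal P$ is the set of primes [7].

Let $u_R$ be the smallest word such that $u_R^{-1}L=R$. The two inclusions above show that

$$\text{if } R\notin\mathcal P \text{ and } w \text{ is a witness of } R, \text{ then } A[\mathcal P] \text{ rejects } u_Rw. \tag{1}$$

Following [8], let $A_u=A[\{R\mid u_R\le u\}]$, and let $u_p$ be the greatest $u_R$ with $R$ prime. The automaton $A_{u_p}$ recognizes $L$, and we write $t(L)$ for its size.

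### 2.3. Identification from polynomial time and data

A *sample* $S$ of $L$ is a finite set of words labelled by their membership in $L$. Its positive and negative parts are $S_+$ and $S_-$, and its size is the total length of its words. A *goal* $\mathcal G$ assigns to each language $L$ a set $\mathcal G(L)$ of admissible outputs.

**Definition 1.** A sample $S_L$ of $L$ is *characteristic* for an algorithm $\mathcal L$ and a goal $\mathcal G$ if $\mathcal L(S)\in\mathcal G(L)$ for every sample $S\supseteq S_L$ of $L$. The goal is *identifiable from polynomial time and data* (*identifiable* for short) if there is a polynomial time algorithm for which every $L$ has a characteristic sample of size polynomial in $n(L)$.

This is the model of [9,12], with sizes measured against the minimal DFA as in [8, Section 5.3]. No bound is put on the time needed to build $S_L$. When the admissible outputs are NFAs for $L$, consistency with every input sample comes for free, since an inconsistent output can be replaced by the prefix tree acceptor of $S_+$.

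**Proposition 2** (Gold [9]; see also [17]). *The minimal DFA is identifiable.*

### 2.4. Symmetric alternation

**Definition 2** (Canetti [4], Russell and Sundaram [19]). A set $B$ is in $\mathrm S_2^p$ if there are a polynomial $r$ and a polynomial time predicate $V$ such that, with $y$ and $z$ ranging over $\{a,b\}^{r(|x|)}$,

- if $x\in B$, then $\exists y\,\forall z\ V(x,y,z)=1$;
- if $x\notin B$, then $\exists z\,\forall y\ V(x,y,z)=0$.

In either case, we call the word whose existence is asserted a *winning word* for $x$. It is known that $\mathrm P^{\mathrm{NP}}\subseteq \mathrm S_2^p\subseteq\Sigma_2^p\cap\Pi_2^p$ [19].

## 3. DeLeTe2 needs exponential samples

### 3.1. Complete samples need not be characteristic

We recall the definitions of [8]. Let $SP(L)=\{u_R\mid u_R\le u_p\}$, which is a prefix-closed set. Let $K(L)$ be the set of words $u\sigma$ with $u\in SP(L)$, $\sigma\in\Sigma$ and $(u\sigma)^{-1}L\neq\emptyset$. Given a sample $S$, write $u\prec v$ if there is no $w$ with $uw\in S_+$ and $vw\in S_-$.

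**Definition 3** (Denis et al. [8]). A sample $S$ of $L$ is *complete* if

- every word of $SP(L)\cup K(L)$ is a prefix of a word of $S_+$;
- $SP(L)\cap L\subseteq S_+$;
- for $u\in SP(L)$ and $v\in SP(L)\cup K(L)$, $u\prec v$ implies $u^{-1}L\subseteq v^{-1}L$.

The converse of the last implication holds for every sample. A sample containing a complete sample is complete, and every $L$ has a complete sample of size $O(n(L)^5)$ [8].

DeLeTe2 scans the prefixes of $S_+$ in increasing order. A prefix $u$ is discarded, together with its extensions, if $u\prec v\prec u$ for some word $v$ kept earlier. Otherwise it is kept and becomes a state. A state $u$ is initial if $u\prec\varepsilon$ and final if $u\in S_+$. There is a transition $u\xrightarrow{\sigma}v$ if $u\sigma$ is a prefix of $S_+$ and $v\prec u\sigma$. The algorithm stops as soon as the current automaton is consistent with $S$, or when no prefix remains.

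(The pseudocode of [8] looks for $u\sigma$ in the list from which discarded words are removed. We use all the prefixes, so that the automaton is saturated, as the proof in [8] requires. The distinction plays no role in Example 1 below, where no word is discarded.)

The next lemma is the valid part of the proof of [8, Theorem 1].

**Lemma 1.** *On a complete sample, DeLeTe2 returns $A_u$, where $u$ is the smallest word of $SP(L)$ such that $A_u$ accepts every word of $S_+$.*

**Proof.** We argue by induction along the scan, up to $u_p$. A scanned word outside $SP(L)$ has the same residual as an earlier word of $SP(L)$, so it is discarded. Distinct words of $SP(L)$ have distinct residuals, so by completeness each of them is kept. Completeness also shows that the current automaton is $A_u$ once $u$ has been kept. This automaton rejects all of $S_-$, so it is consistent exactly when it accepts all of $S_+$. That happens at the latest for $u=u_p$. □

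It is concluded in [8] that the output is $A_{u_p}$. However, consistency may occur earlier.

**Example 1.** Let $L=\{aaa,\ bab,\ bbb,\ bbbaa,\ bbbab\}$. Its residuals are:

| $u_R$ | $R$ | $u_R$ | $R$ | $u_R$ | $R$ |
|---|---|---|---|---|---|
| $\varepsilon$ | $L$ | $aa$ | $\{a\}$ | $aaa$ | $\{\varepsilon\}$ |
| $a$ | $\{aa\}$ | $ba$ | $\{b\}$ | $bbb$ | $\{\varepsilon,aa,ab\}$ |
| $b$ | $\{ab,bb,bbaa,bbab\}$ | $bb$ | $\{b,baa,bab\}$ | $bbba$ | $\{a,b\}$ |

The residual $\{a,b\}$ is not prime, and $ab$ is a witness of $\{\varepsilon,aa,ab\}$. So $u_p=bbb$.

Let $S$ consist of all words of length at most 9 except $bbbab$. The first two conditions of Definition 3 clearly hold. For the third, suppose $u^{-1}L\not\subseteq v^{-1}L$. We need $w$ with $uw\in S_+$ and $vw\in S_-$.

- If $u$ is not a prefix of $bbbab$, any $w\in u^{-1}L\setminus v^{-1}L$ will do.
- If $u\in\{\varepsilon,b,bb\}$, take $w$ with $uw=bbbaa$. No other word of $L$ ends with $baa$.
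- If $u=bbb$, one of $\varepsilon$ and $aa$ will do, since $bbb$ is the only word $v$ with $v\in L$ and $vaa\in L$.

Thus $S$ is complete. The first $A_u$ with a final state is $A_{aaa}$. It accepts $aaa$ and $bab$. It also accepts $bbb$ and $bbbaa$, because $bbb$ leads to the states $\{\varepsilon\}$ and $\{aa\}$. So DeLeTe2 returns $A_{aaa}$, which rejects the word $bbbab$ of $L$.

### 3.2. A sufficient condition

One more positive example repairs the theorem. Let $\alpha(L)$ be the number of antichains of prime residuals for inclusion, the empty antichain included.

**Proposition 3.** *If $S$ is complete and $S_+$ contains $u_pw$ for some witness $w$ of $u_p^{-1}L$, then DeLeTe2 returns $A_{u_p}$. There is such a sample of size $O(n^5+n\,\alpha(L))$, where $n=n(L)$.*

**Proof.** The first assertion follows from (1) and Lemma 1. Let $R=u_p^{-1}L$, let $U$ be the union of the residuals strictly included in $R$, and let $w$ be a shortest word of $R\setminus U$. As $v$ ranges over the prefixes of $w$, the pairs $(v^{-1}R,v^{-1}U)$ are distinct, since otherwise $w$ could be shortened. The first component is a residual. The second is a union of residuals, hence the union of an antichain of primes. So $|w|<n\,\alpha(L)$. Finally, $|u_p|<n$. □

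Polynomial data therefore suffice when there are $O(\log n)$ primes, or when antichains of primes have bounded size. In general we only have $\alpha(L)\le 2^n$.

### 3.3. A matching lower bound

We need a long counter over two letters. With exponentially many letters, a DFA can force a set of states through about $2^n/\sqrt n$ subsets of half size. Over two letters, de Bondt obtains growth rates approaching $3^{1/3}$ for the related problem of subset synchronization (see [3] for both facts). We use half-size subsets of small blocks as digits.

A *return word* for a set $X$ of states is a nonempty word which maps $X$ into $X$.

**Lemma 2.** *Let $\beta\ge4$ be even, let $d\ge1$, and put $M=\binom{\beta}{\beta/2}-1$ and $\theta=\lceil\sqrt d\rceil$. There is a complete deterministic transition system over $\{a,b\}$, with $d\beta+O(\beta2^\beta)$ states including a sink $\top$, which has the following properties.*

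1. *Some set $X_0$ of states, with $\top\notin X_0$, has return words, and they all have length at least $M^d$.*
2. *There are $O(\beta2^\beta+\beta\theta)$ entry states such that every state is reached from one of them by a word of length less than $\theta$.*

**Proof.** Name the $(\beta/2)$-element subsets of $\{1,\dots,\beta\}$ by the symbols $0,\dots,M-1,\diamond$. An *instruction* is a pair $(\kappa,\gamma)$ made of a carry $\kappa\in\{0,1\}$ and a symbol $\gamma$. Its *result* $(\kappa',\gamma')$ is $(1,\diamond)$ if $\gamma=\diamond$. Otherwise it is given by $\kappa+\gamma=\kappa'M+\gamma'$ with $0\le\gamma'<M$.

A *configuration* is a tuple $(\kappa;g_0,\dots,g_d)$ made of a carry and $d+1$ symbols. Its successor is $(\kappa';g_1,\dots,g_d,\gamma')$, where $(\kappa',\gamma')$ is the result of $(\kappa,g_0)$. Start from $C_0=(1;0,\dots,0,\diamond)$. The symbol $\diamond$ is in the last position exactly after multiples of $d+1$ steps. Each round of $d+1$ steps adds 1 modulo $M^d$ to the number written by the digits, and restores the carry 1. So $C_0$ first reappears after $(d+1)M^d$ steps.

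Number the instructions $(\kappa_i,\gamma_i)$, $0\le i<I=2(M+1)$. Let $(\kappa_i',\gamma_i')$ be their results, and fix bijections $\pi_i:\gamma_i\to\gamma_i'$ between the corresponding subsets. The states are $\top$ and

$$(s,j),\qquad \langle j,i\rangle,\qquad [\kappa,i]\qquad(1\le s\le d,\ \ 1\le j\le\beta,\ \ 0\le i<I,\ \ \kappa\in\{0,1\}).$$

We also write $(0,j)$ for $\langle j,0\rangle$. The transitions are as follows.

- The letter $b$ fixes $(s,j)$ for $s\ge1$. For $i<I-1$, it maps $\langle j,i\rangle$ to $\langle j,i+1\rangle$ and $[\kappa,i]$ to $[\kappa,i+1]$.
- The letter $a$ maps $(s,j)$ to $(s-1,j)$ for $s\ge1$. It maps $\langle j,i\rangle$ to $(d,\pi_i(j))$ if $j\in\gamma_i$, and $[\kappa_i,i]$ to $[\kappa_i',0]$.
- All other transitions lead to $\top$.

Represent a configuration $C=(\kappa;g_0,\dots,g_d)$ by the set
$$X(C)=\{[\kappa,0]\}\cup\{(s,j)\mid 0\le s\le d,\ j\in g_s\},$$
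and let $X_0=X(C_0)$. If $i$ is the number of the instruction $(\kappa,g_0)$, then $b^ia$ maps $X(C)$ onto the set representing the successor of $C$. For every other $i\ge0$, it sends an element of $X(C)$ to $\top$, because distinct symbols are incomparable sets. A nonempty power of $b$ sends $[\kappa,0]$ outside $X_0$. Since all the sets $X(C)$ have the same cardinality, the return words of $X_0$ are exactly the encodings of the nonempty computations from $C_0$ to $C_0$. This proves 1.

For 2, take as entry states all the states other than the $(s,j)$ with $s\geq1$, together with the $(s,j)$ such that $s=d$ or $\theta$ divides $s$. The remaining states are reached from these by fewer than $\theta$ letters $a$. □

Consider the weakest goal, which is to output some NFA for $L$. Let $\chi(n)$ be the least integer such that every $L$ with $n(L)\le n$ has a sample of size at most $\chi(n)$ which is characteristic for DeLeTe2 and this goal.

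**Theorem 1.** *We have $2^{\,n-O(n\log\log n/\log n)}\le\chi(n)\le O(n2^n)$.*

**Proof.** The upper bound follows from Proposition 3.

For the lower bound, take the system of Lemma 2, with entry states $e_0,\dots,e_{m-1}$, and put $H=m+\theta$. Add states $y_0,\dots,y_H$ and $q$, with the transitions
$$y_i\xrightarrow{b}y_{i+1}\ \ (i<H),\qquad y_H\xrightarrow{b}q,\qquad y_i\xrightarrow{a}e_i\ \ (i<m).$$
The other transitions on $a$ and $b$ from the new states lead to $\top$. The initial state is $y_0$, and the nonfinal states are $q$ and the elements of $X_0$. Let $L$ be the language of this DFA.

The language of $q$ is $R=\{a,b\}^+$. The only other states whose language is included in $R$ are those of $X_0$. A word of $R$ is rejected from all of them exactly when it is a return word. Since return words exist, $q$ is the only state with language $R$, the residual $R$ is prime, and its witnesses are the return words.

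The state $q$ is reached only by $b^{H+1}$, while every other state is reached by a word of length at most $H$. Hence $u_p=b^{H+1}$. Moreover, the automaton $A^-$ built on all the residuals except $R$ is equal to $A_u$ for some $u<u_p$ in $SP(L)$.

We claim that $A^-$ accepts every word of $L$ which is not of the form $u_pw$ with $w$ a return word. An accepting run of the DFA which avoids $q$ can be copied in $A^-$. For a word $u_pw$ where $w\in R$ is not a witness, follow the DFA up to $y_H$, move by $b$ to a residual strictly included in $R$ which contains $w$, and follow the DFA again. This proves the claim.

Take $\beta=2\lfloor(\log_2n)/4\rfloor$ and $d=\lfloor(n-n^{2/3})/\beta\rfloor$. For large $n$, the DFA has $d\beta+O(\sqrt n\log n)\le n$ states. Let $S_L$ be a characteristic sample, and add to it a complete sample of size $O(n^5)$. On the union, DeLeTe2 must return an automaton for $L$. By Lemma 1 and (1), the union contains a positive word rejected by $A^-$, and such a word has length at least $M^d$. So $S_L$ has size at least $M^d-O(n^5)$. As $\log_2M=\beta-O(\log\beta)$, we have $d\log_2M=n-O(n\log\log n/\log n)$. □

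## 4. The two kinds of languages are hard to tell apart

Theorem 1 concerns a learner which waits for a witness before keeping a state. Another learner could first identify the DFA and then compute from it. To deal with all learners, we need hard instances in which the two kinds of languages of [8] take an extreme form: either $A_{u_p}$ is tiny, or no NFA saves even one state.

### 4.1. Avoiding words

An *instance* $D=(\Delta,Q,\delta,F)$ is a complete deterministic transition system over a three-letter alphabet $\Delta$, with a set $F\subseteq Q$. A word $w$ is *avoiding* if $\delta(Q,w)\cap F=\emptyset$. The following fact is classical (cf. [20]).

**Lemma 3.** *Deciding whether an instance has an avoiding word is PSPACE-hard.*

**Proof.** It is PSPACE-hard to decide whether complete two-letter DFAs $D_1,\dots,D_m$ accept a common word [15]. Take their disjoint union, with a third letter which resets each $D_i$ to its initial state. Add one state which is fixed by the first two letters and is sent by the third to the initial state of $D_1$. Let $F$ consist of this state and of all the rejecting states. A word is avoiding exactly when it contains the third letter and its suffix after the last occurrence of that letter is accepted by every $D_i$. □

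**Proposition 4.** *Fix $\eta>0$. From an instance $D$, one can compute in polynomial time a DFA over $\{a,b\}$ whose language $L$ satisfies $n(L)\ge2$ and the following.*

- *If $D$ has an avoiding word, every NFA for $L$ has at least $n(L)$ states.*
- *If $D$ has no avoiding word, $t(L)\le n(L)^\eta$.*

The rest of the section proves this proposition. As in [13], a state accepting $\Delta^*$ becomes a union of other states when there is no avoiding word. We propagate this saving to almost all the states by evaluating polynomials, a standard way of fingerprinting equality [16]. A second fingerprint lets us keep *every* state necessary when an avoiding word exists.

### 4.2. An automaton over a large alphabet

Let $N=|Q|$, and let $c\ge2$ be a constant to be chosen later. Take a prime $q$ with $N+1<q\le2N+2$, and regard $Q$ as a subset of the field $\mathbb F=\mathbb Z/q\mathbb Z$. For $j\in Q$, let $v_j$ be the row $(1,j,\dots,j^{c-1})$. For a nonzero matrix or column $x$ with $c$ rows, let
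$$Z(x)=\{j\in Q\mid v_jx=0\}.$$
A nonzero polynomial of degree less than $c$ has fewer than $c$ roots. So $Z(x)$ belongs to $\mathcal X=\{X\subseteq Q\mid |X|<c\}$.

The alphabet $\Gamma_0$ consists of the letters $\sigma\in\Delta$, the $c^2$ matrix units $E\in\mathbb F^{c\times c}$, a letter $\#$, and a letter $[Y]$ for each $Y\in\mathcal X$. The table defines a partial deterministic automaton over $\Gamma_0$. In it, $j\in Q$, $X\in\mathcal X$, $x\in\mathbb F^{c\times c}$, $\rho$ is a row of $\mathbb F^c$, and $\lambda,\mu$ are columns of $\mathbb F^c$. The zero matrix is written $\mathbf 0$.

| Type | State | Transitions |
|---|---|---|
| upper | $\top$ | $\sigma\mapsto\top$ |
| upper | $X$ | $\sigma\mapsto\delta(X,\sigma)$; $\ [Y]\mapsto\top$ if $X\subseteq Y$ |
| upper | $x$ | $E\mapsto x+E$; $\ \#\mapsto\top$ if $x=\mathbf 0$; $\ \#\mapsto Z(x)$ if $x\neq\mathbf 0$ |
| lower | $j$ | $\sigma\mapsto\delta(j,\sigma)$ |
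| lower | $(j,X)$ | $\sigma\mapsto(j,\delta(X,\sigma))$; $\ [Y]\mapsto j$ if $X\subseteq Y$ |
| lower | $(j,\rho)$ | $E\mapsto(j,\rho+v_jE)$; $\ \#\mapsto j$ if $\rho=0$ |
| lower | $(j,\lambda,\mu)$ | $E\mapsto(j,\lambda,\mu+E\lambda)$; $\ \#\mapsto(j,Z(\mu))$ if $\mu\ne0$ |

The final states are $\top$, the sets $X$ which meet $F$, and the states $j\in F$. Let $K_s$ be the language of the state $s$.

**Lemma 4.** *If $D$ has no avoiding word, then*
$$K_\top=\bigcup_{j\in Q}K_j,\qquad K_X=\bigcup_{j\in X}K_j\ \cup\ \bigcup_{j\in Q}K_{(j,X)},\qquad K_x=\bigcup_{j\in Q}K_{(j,v_jx)}\ \cup\ \bigcup_{j\in Q,\,\lambda}K_{(j,\lambda,x\lambda)}.$$

**Proof.** Since $K_\top=\Delta^*$, the first equality is the hypothesis.

The words of $K_X\cap\Delta^*$ form $\bigcup_{j\in X}K_j$. The other words of $K_X$ are the $w[Y]w'$ with $w,w'\in\Delta^*$ and $\delta(X,w)\subseteq Y$. Among these, $K_{(j,X)}$ consists of the words with $w'\in K_j$. So the second equality follows from the first. This description also shows that $K_{(j,X')}\subseteq K_{(j,X)}$ when $X'\supseteq X$.

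In the third equality, the words on both sides have the form $\tau\#w$, where $\tau$ is a word of matrix units. Reading $\tau$ takes $x$ to some matrix $x'$, and takes the listed lower states to the states $(j,v_jx')$ and $(j,\lambda,x'\lambda)$.

If $x'=\mathbf 0$, the letter $\#$ leads to $\top$ on the left and to the states $j\in Q$ on the right. We conclude by the first equality.

Otherwise, let $X=Z(x')$. The letter $\#$ leads to $X$ on the left. On the right, it leads to the states $j\in X$ and to the states $(j,Z(x'\lambda))$ with $j\in Q$ and $x'\lambda\ne0$. We always have $Z(x'\lambda)\supseteq X$. By the second equality, it remains to find one $\lambda$ with $x'\lambda\neq0$ and $Z(x'\lambda)=X$. The conditions are $x'\lambda\ne0$, and $v_jx'\lambda\ne0$ for $j\in Q\setminus X$. They exclude at most $N+1<q$ proper subspaces of $\mathbb F^c$, so such a $\lambda$ exists. □

We now extend this automaton to an automaton $\mathcal B$ in which each lower state has a letter of its own.

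- Add a nonfinal state $\mathsf z$ which loops on $\Gamma_0$. Send to $\mathsf z$ every undefined $\Gamma_0$-transition of an upper state.
- Add a final state $\mathsf f$ without outgoing transitions.
- For each state $g$ which is lower or equal to $\mathsf z$, add a letter $\ell_g$. It leads to $\mathsf f$ from $g$, from $\mathsf z$ and from every upper state, and is undefined elsewhere.

Let $\Gamma$ be the resulting alphabet and $R_s$ the language of $s$ in $\mathcal B$. The lower states, $\mathsf z$ and $\mathsf f$ are called *basic*. The set of basic states is closed under the transitions.

**Lemma 5.**

1. *Every upper state is reachable from $\mathbf 0$. The languages $R_x$ of the $q^{c^2}$ matrices are nonempty and pairwise distinct.*
2. *If $D$ has no avoiding word, the language of each upper state is a union of languages of basic states.*
3. *If $D$ has an avoiding word, there are a linear order on the states of $\mathcal B$ and words $w_s\in R_s$ such that $w_s\notin R_{s'}$ whenever $s'$ precedes $s$.*

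**Proof.** Since $\mathbb F$ is a prime field, every matrix is a sum of matrix units. Let $\tau_x$ be a word of matrix units with sum $-x$.

1\. All the matrices and $\top$ are reachable from $\mathbf 0$. A set $X\in\mathcal X$ is equal to $Z(x)$ when the first column of $x$ lists the coefficients of $\prod_{j\in X}(T-j)$ and the other columns are zero. So $X$ is reachable too. Every $R_x$ contains $\ell_{\mathsf z}$. For $x'\ne x$, the word $\tau_x\#[Z(x'-x)]$ leads from $x'$ to $\top$ and from $x$ to $\mathsf z$, so $R_x\ne R_{x'}$.

2\. We have $R_s=K_s\cup R_{\mathsf z}$ when $s$ is upper, and $K_g\subseteq R_g\subseteq K_g\cup R_{\mathsf z}$ when $g$ is lower. The assertion follows from Lemma 4.

3\. Let $w$ be an avoiding word. We may assume $w\ne\varepsilon$, since prefixing a letter keeps a word avoiding. Order the states as follows: $\mathsf f$, the lower states, $\mathsf z$, $\top$, the sets $X$ by nonincreasing cardinality, and the matrices. Put
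$$w_{\mathsf f}=\varepsilon,\qquad w_g=\ell_g\ \ (g\text{ lower or }g=\mathsf z),\qquad w_\top=w,\qquad w_X=[X]w,\qquad w_x=\tau_x\#w.$$
Each $w_s$ is in $R_s$, and the assertion is immediate when $s$ is basic.

Let $s$ be upper. Then $w_s\in\Gamma_0^+$, so it is rejected from $\mathsf f$ and from $\mathsf z$. An accepting run on $w_s$ from a lower state would end in $F$. A letter of $\Delta$ leads into $Q$ only from $Q$, so this run would already be in $Q$ before reading the suffix $w$. That is impossible, because $w$ is avoiding.

It remains to compare upper states. The word $w_X$ is rejected from $\top$. It is rejected from each earlier set $X'$, because $X'\not\subseteq X$. The first letter of $w_x$ sends $\top$ and the sets to $\mathsf z$. From a matrix $x'\ne x$, the word $w_x$ leads to $\delta(Z(x'-x),w)$, which does not meet $F$. □

### 4.3. Reduction to two letters

**Proof of Proposition 4.** Write $\Gamma=\{\gamma_1,\dots,\gamma_m\}$, put $k=2m+1$, and let $h$ be the morphism defined by $h(\gamma_i)=b^ia$. Take the states $(s,i)$, where $s$ is a state of $\mathcal B$ and $0\le i<k$. The state $(s,i)$ is final when $s$ is final. The transitions are
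$$(s,i)\xrightarrow{b}(s,\,i+1 \bmod k),\qquad (s,0)\xrightarrow{a}(s,0),\qquad (s,i)\xrightarrow{a}(s',0)\ \text{ if } 1\le i\le m\text{ and } s\xrightarrow{\gamma_i}s'.$$
In particular, $a$ is undefined on $(s,i)$ when $i>m$. The second component decodes the input independently of $s$. So the language of $(s,i)$ is $\varphi_i^{-1}(R_s)$, for a partial map $\varphi_i:\{a,b\}^*\to\Gamma^*$ which depends only on $i$. Moreover $\varphi_0(h(w))=w$ for all $w\in\Gamma^*$.

List the states $(s,i)$ with $s$ basic as $e_0,\dots,e_{H-1}$. Add nonfinal states $y_0,\dots,y_H$, where $y_0$ is initial, and only the transitions
$$y_r\xrightarrow{b}y_{r+1}\ \text{ and }\ y_r\xrightarrow{a}e_r\quad(r<H),\qquad y_H\xrightarrow{a}(\mathbf 0,0).$$
Let $L$ be the language of this DFA. By Lemma 5(1), every state is reachable and $n(L)\ge q^{c^2}$.

The number of basic states and the number $m$ are both $O(q^{2c+1})$, with absolute constants. Hence $2H+1\le q^{4c+C}$ for an absolute constant $C$. Choose $c$ such that $4c+C\le\eta c^2$. Then $2H+1\le n(L)^\eta$. As $c$ is a constant, the construction takes polynomial time.

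*Suppose that there is no avoiding word.* Inverse images preserve unions. By Lemma 5(2), the language of $(s,i)$ with $s$ upper is therefore a union of languages of states $e_r$. If it is prime, it is equal to one of them. So every prime is the language of some $e_r$ or $y_r$, and $|u_p|\le H$. Words of length at most $H$ reach only the states $e_r$ and $y_r$. Thus $t(L)\le2H+1$.

*Suppose that there is an avoiding word.* With the words of Lemma 5(3), put
$$W_{(s,i)}=b^{k(H+1)-i}\,a\,h(w_s),\qquad W_{y_r}=b^{H-r}\,a\,h(w_{\mathbf 0}).$$
Each state accepts its own word. We check that, of any two distinct states, one rejects the word of the other.

- For $(s,i)$ and $(s',i)$, this is Lemma 5(3).
- For $(s,i)$ and $(s',i')$ with $i\ne i'$, one of the residues $i'-i$ and $i-i'$ modulo $k$ exceeds $m$, say the first. Then the run from $(s',i')$ on $W_{(s,i)}$ is blocked at the first $a$.
- Every $y_r$ rejects $W_{(s,i)}$, which begins with more than $H$ letters $b$.
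- For $r'>r$, the state $y_{r'}$ cannot read $b^{H-r}$, so it rejects $W_{y_r}$.

Pair each of these words with a word reaching the corresponding state. By Proposition 1, every NFA for $L$ has at least as many states as our DFA, hence at least $n(L)$. □

## 5. Learning from polynomial time and data

### 5.1. A characterization

A characteristic sample has to work whatever examples are added to it, and a winning word has to work whatever the opponent answers. We show that these two requirements have the same strength.

**Lemma 6.** *Let $\mathcal G$ be an identifiable goal and $B$ a set of words. Suppose that a DFA for a language $L_x$ can be computed from $x$ in polynomial time. Suppose also that there is a polynomial time predicate $T$ such that, for every $g\in\mathcal G(L_x)$, $T(x,g)=1$ if and only if $x\in B$. Then $B\in\mathrm S_2^p$.*

**Proof.** Let $\mathcal L$ identify $\mathcal G$. The language $L_x$ has a characteristic sample of size polynomial in $|x|$. Choose a polynomial $r$ such that every set of words of that total length can be encoded in $\{a,b\}^{r(|x|)}$. Malformed codes stand for the empty set.

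To compute $V(x,y,z)$, take the union of the sets encoded by $y$ and $z$, and label it using the DFA for $L_x$. This gives a sample $S$ of $L_x$. Return $T(x,\mathcal L(S))$. If either $y$ or $z$ encodes the words of the characteristic sample, then $\mathcal L(S)\in\mathcal G(L_x)$, whatever the other word is. The answer is then correct, so this code is a winning word. □

Let $f$ map each language $L$ to a binary word of length at most $P(n(L))$, where $P$ is a polynomial. For instance, $f(L)$ may be the code of a canonical automaton. Let $B_f$ be the set of triples $(A,1^i,\sigma)$ such that $A$ is a DFA for some language $L$ and the $i$th letter of $f(L)$ exists and is $\sigma$.

**Theorem 2.** *The goal $L\mapsto\{f(L)\}$ is identifiable if and only if $B_f\in\mathrm S_2^p$.*

**Proof.** Necessity follows from Lemma 6.

Conversely, let $V$ and $r$ show that $B_f\in\mathrm S_2^p$. On a sample $S$, the learner first runs the algorithm of Proposition 2. It numbers the states of the resulting DFA $A$ in the order of the smallest words reaching them. For each triple $x=(A,1^i,\sigma)$ with $i\le P(|A|)$, let $W$ be the set of words of $S$ which lie in $\{a,b\}^{r(|x|)}$. The learner declares that $x\in B_f$ if
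$$\exists y\in W\ \ \forall z\in W\quad V(x,y,z)=1.$$
It outputs the word described by these declarations, or $\varepsilon$ if they describe no word. This takes polynomial time.

Let $S_L$ consist of the sample of Proposition 2 and of one winning word, correctly labelled, for each of the $2P(n(L))$ triples built on the minimal DFA of $L$. Its size is polynomial. On a sample containing $S_L$, the automaton $A$ is that minimal DFA. If $x\in B_f$, the winning $y$ is in $W$ and the test succeeds. If $x\notin B_f$, the winning $z$ is in $W$ and the test fails. So the output is $f(L)$. □

This learner reads some examples as encoded messages. It is known that teaching models allow this [10,18], and Theorem 2 determines exactly how much it can achieve. For instance, converting a DFA into a minimal unambiguous automaton is NP-hard [13], but that is no obstacle to identification.

**Corollary 1.** *The goal "output an unambiguous automaton of minimal size for $L$" is identifiable.*

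**Proof.** Unambiguity, and equivalence of unambiguous automata, are decidable in polynomial time [21]. So the smallest code $f(L)$ of a minimal unambiguous automaton can be computed from a DFA by prefix search with an NP oracle. Hence $B_f\in\mathrm P^{\mathrm{NP}}\subseteq\mathrm S_2^p$. □

### 5.2. Saving one state

We can now answer the question of the introduction.

**Theorem 3.** *Fix $0<\eta<1$. The following statements are equivalent.*

1. *The canonical RFSA is identifiable.*
2. *The automaton $A_{u_p}$ is identifiable.*
3. *The goal "output an NFA of minimal size for $L$" is identifiable.*
4. *The following goal is identifiable: output an NFA for $L$, which must have fewer than $n(L)$ states whenever $n(L)\ge2$ and $t(L)\le n(L)^\eta$.*
5. $\mathrm{PSPACE}=\mathrm S_2^p$.

**Proof.** The automata in 1, 2 and 3 have at most $t(L)$ states. So each of these statements implies 4.

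Assume 4, and let $L$ be the language which Proposition 4 associates with an instance $D$. An admissible output has fewer than $n(L)$ states exactly when $D$ has no avoiding word. The number $n(L)$ is computable from $D$ in polynomial time, by minimizing the DFA. By Lemma 6, the set of instances without an avoiding word is in $\mathrm S_2^p$. This set is PSPACE-hard, by Lemma 3 and the closure of PSPACE under complement. So 5 holds.

Assume 5. Inclusion and equivalence of NFAs are decidable in polynomial space. Hence the canonical RFSA and $A_{u_p}$, with their states ordered by the words $u_R$, are computable from a DFA in polynomial space. So is the smallest code of a minimal NFA, by exhaustive search. For each of these three functions $f$, we get $B_f\in\mathrm{PSPACE}=\mathrm S_2^p$. Theorem 2 gives 1, 2 and 3. □

In statement 4, one may replace $t(L)$ by the size of the canonical RFSA. The resulting statement follows from 1 and implies 4.

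Complete samples can be computed from a DFA in polynomial time [8, Section 5.3]. For them the consequence is stronger.

**Corollary 2.** *If a polynomial time algorithm meets the goal of statement 4 on every complete sample, then $\mathrm P=\mathrm{PSPACE}$. This applies in particular to an algorithm which returns $A_{u_p}$ on every complete sample.*

**Proof.** Given $D$, build the DFA of Proposition 4 and a complete sample of its language $L$. Run the algorithm and compare the size of its output with $n(L)$. This decides in polynomial time whether $D$ has an avoiding word. □

## 6. Conclusion

Equalities and inclusions between residual languages can be inferred from short examples. Primality is different: the shortest witness may have length $2^{n-o(n)}$, and DeLeTe2 may need to see it. No other stopping rule, and no other algorithm, can provide the guarantee stated in [8] unless $\mathrm P=\mathrm{PSPACE}$.

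With freely chosen polynomial samples, the power of a learner is exactly that of $\mathrm S_2^p$. This is enough to minimize unambiguous automata. Unless $\mathrm{PSPACE}=\mathrm S_2^p$, it is not enough to guarantee the saving of one state, even when almost all the states could be saved. By Theorem 3, this assumption cannot be weakened.

These are worst-case results, and they do not contradict the experiments of [8]. Proposition 3 gives a sufficient condition for polynomial data which depends only on the inclusion order of the primes. It would be interesting to know how long the witnesses are for the languages met in applications.

## References

[1] J.-C. Birget, Intersection and union of regular languages and state complexity, Inform. Process. Lett. 43 (1992) 185–190.

[2] B. Bollig, P. Habermehl, C. Kern, M. Leucker, Angluin-style learning of NFA, in: Proc. IJCAI 2009, pp. 1004–1009.

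[3] M. de Bondt, Subset synchronization of DFAs and PFAs, and some other results, arXiv:1807.04661, 2018.

[4] R. Canetti, More on BPP and the polynomial-time hierarchy, Inform. Process. Lett. 57 (1996) 237–241.

[5] P. Chalermsook, S. Heydrich, E. Holm, A. Karrenbauer, Nearly tight approximability results for minimum biclique cover and partition, in: Proc. ESA 2014.

[6] F. Denis, A. Lemay, A. Terlutte, Learning regular languages using nondeterministic finite automata, in: ICGI 2000, Lecture Notes in Artificial Intelligence, Vol. 1891, Springer, 2000, pp. 39–50.

[7] F. Denis, A. Lemay, A. Terlutte, Residual finite state automata, Fund. Inform. 51 (2002) 339–368.

[8] F. Denis, A. Lemay, A. Terlutte, Learning regular languages using RFSAs, Theoret. Comput. Sci. 313 (2004) 267–294.

[9] E.M. Gold, Complexity of automaton identification from given data, Inform. and Control 37 (1978) 302–320.

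[10] S.A. Goldman, H.D. Mathias, Teaching a smarter learner, J. Comput. System Sci. 52 (1996) 255–267.

[11] H. Gruber, M. Holzer, Inapproximability of nondeterministic state and transition complexity assuming P ≠ NP, in: Proc. DLT 2007.

[12] C. de la Higuera, Characteristic sets for polynomial grammatical inference, Mach. Learning 27 (1997) 125–137.

[13] T. Jiang, B. Ravikumar, Minimal NFA problems are hard, SIAM J. Comput. 22 (1993) 1117–1141.

[14] A. Kasprzik, One-shot learning and the polynomial characterizability barrier, Technical Report 12-4, University of Trier.

[15] D. Kozen, Lower bounds for natural proof systems, in: Proc. FOCS 1977, pp. 254–266.

[16] E. Kushilevitz, N. Nisan, Communication Complexity, Cambridge University Press, 1997.

[17] J. Oncina, P. García, Inferring regular languages in polynomial update time, in: Pattern Recognition and Image Analysis, 1992, pp. 49–61.

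[18] R. Parekh, V. Honavar, On the relationship between models for learning in helpful environments, in: ICGI 2000, Lecture Notes in Artificial Intelligence, Vol. 1891, Springer, 2000.

[19] A. Russell, R. Sundaram, Symmetric alternation captures BPP, Comput. Complexity 7 (1998) 152–162.

[20] I.K. Rystsov, Polynomial complete problems in automata theory, Inform. Process. Lett. 16 (1983) 147–151.

[21] R.E. Stearns, H.B. Hunt III, On the equivalence and containment problems for unambiguous regular expressions, regular grammars and finite automata, SIAM J. Comput. 14 (1985) 598–611.
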